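# A DKW Inequality for Strategic Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Publishing a conformal predictor gives the people it scores a reason to change their scores, and recalibrating it gives them a reason to change again. We show that this feedback costs only logarithmic factors. We consider agents who trade a known convex utility of their p-value against arbitrary private costs. After seeing $n$ agents respond once each, our procedure returns a single rule whose p-values are accurate to $\tilde O(n^{-1/2})$, at all levels at once, under the response to that same rule. The alterations are unknown, may be random, and may change the outcome. The strength of the feedback enters only through its logarithm. When the utilities are also private and arbitrary, and alterations are deterministic, a second procedure attains $\tilde O(n^{-1/3})$.

## 1 Introduction

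Split conformal prediction turns a score into a p-value by estimating the tail function of the score. The Dvoretzky–Kiefer–Wolfowitz (DKW) inequality bounds the error of this estimate uniformly by $O(n^{-1/2})$, which gives coverage at every level (Massart, 1990). With strategic individuals (Hardt et al., 2016; Perdomo et al., 2020), the tail being estimated depends on the published estimate.

Csillag, Struchiner and Goedert (2024) calibrate on the worst score over a family of alterations. That family must be known, and outcomes must stay fixed. Their alterations also cannot depend on the calibration. The suggested remedy is to include the responses to every possible calibration, which can make the prediction sets vacuous.

Later work lets the response depend on the calibration. Li et al. (2025) control risk for a scalar threshold, given a bound on the sensitivity of the distribution. Mahrous and Di Pietro (2026) study coverage at a performatively stable predictor for general distribution maps of sensitivity $L$. They find a price of order $1/((1-L)\sqrt n)$ when $L<1$, and impossibility when $L\ge1$.

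Without such conditions, guarantees are available for time averages (Gibbs and Candès, 2021) or for mixtures of models (Farina and Perdomo, 2026). Coverage of a mixture says little about its members: publishing a uniformly random constant p-value already gives exact coverage. Finding one self-consistent rule for an arbitrary response is Brouwer's fixed point problem, whose black-box complexity is exponential in the dimension (Hirsch et al., 1989). We show that utility maximization removes this obstacle.

We prove three things.

1. **A strategic DKW inequality** (Theorem 2.1). In the utility–cost model, with unknown alterations and costs, one rule is calibrated at all levels with error $\tilde O(n^{-1/2})$. This is optimal up to logarithms. No contraction is needed, and an arbitrarily small dither removes the need for continuity.
2. **Extensions** to label-conditional coverage, to groups that agents can switch, and to misspecified behavior, with a tightness guarantee.
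3. **A guarantee for unknown utilities** that may differ across agents, at rate $\tilde O(n^{-1/3})$ (Theorem 2.6).

Several ingredients are borrowed. A self-consistent rule is an equilibrium of a large contest (Olszewski and Siegel, 2016). Monotonicity of best responses is classical (Rochet, 1987), and convex prizes play a related stabilizing role in the many-player war of attrition (Helgesson and Wennberg, 2015). Our dyadic norm comes from the tree mechanism for prefix sums (Dwork et al., 2010; Chan et al., 2011). Recursive regularization is due to Allen-Zhu (2018), and was extended to minimax problems by Chen and Luo (2024). The step that connects them is to write conformal calibration as a monotone problem in the agents' *rewards*, in a geometry where the noise is only logarithmic.

## 2 Framework and Method

Fix a $b$-bit conformity score $s:\mathcal X\times\mathcal Y\to[N]$, where $N=2^b$, and put $d=b+1$. A *rule* is a nonincreasing map $p:[N]\to[0,1]$. It defines the prediction sets
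$$C_\alpha(x)=\{y:\ p(s(x,y))>\alpha\}.$$

An agent has data $(X,Y)$, a family $\mathcal D$ of possibly stochastic alterations, and a cost $c(\Delta)$ for each $\Delta\in\mathcal D$. An alteration produces $(X',Y')$, and hence a score $V=s(X',Y')$. After seeing $p$, the agent chooses
$$\Delta\in\arg\max_{\Delta\in\mathcal D}\ \big\{\mathbb E_\Delta\, u(p(V))-c(\Delta)\big\}.\tag{1}$$
We assume that a maximizer exists and is selected measurably. Agents, including their families and costs, are i.i.d. from an unknown law.

The utility $u$ is known, convex, strictly decreasing and $C^1$, with $u(0)=1$ and $u(1)=0$. A private scale can be absorbed into the cost. Taking $u(p)=1-p$ gives the score utility of Csillag et al., applied to the recalibrated score. Rescaled versions of $-\log(p+\kappa)$ and $1/(p+\kappa)$, with $\kappa>0$, are also allowed.

Write $F_p(v)=\mathbb P_p(V\ge v)$ for the tail induced by publishing $p$. Our goal is a rule with $p\approx F_p$. Suppose for now that, for some known finite $L$ and all rules $p,p'$,
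$$\max\{\|p-p'\|_\infty,\ \|F_p-F_{p'}\|_\infty\}\le L\,\|u\circ p-u\circ p'\|_\infty .\tag{2}$$
For $u(p)=1-p$ this is an ordinary sensitivity bound, with $L\ge1$ arbitrarily large.

In each round we publish a rule and observe only the score of one fresh agent.

**Theorem 2.1.** *Assume (1) and (2). Let $\delta\le1/2$, $J=1+\lceil\log_2(2L\sqrt n)\rceil$ and $n\ge J$. With probability at least $1-\delta$, the procedure of Section 2.1 uses at most $n$ rounds and returns a rule $\hat p$ with*
$$\max_v|\hat p(v)-F_{\hat p}(v)|\ \le\ \varepsilon_n:=26\,d\,J^{3/2}\sqrt{\frac{\log(J/\delta)}{n}} .$$
*On this event, simultaneously for all $\alpha\in[0,1]$,*
$$\alpha-\varepsilon_n-\max_v\mathbb P_{\hat p}(V=v)\ \le\ \mathbb P_{\hat p}\big(Y'\notin C_\alpha(X')\big)\ \le\ \alpha+\varepsilon_n .$$

The term for ties becomes negligible if random low-order bits, which the agent cannot alter, are appended to the score. The rate $n^{-1/2}$ cannot be improved: for immobile agents and $N=2$, the task is to estimate a Bernoulli mean.

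The continuity of $F_p$ in (2) can be enforced by design.

**Proposition 2.2.** *Assume only (1) and $|u'|\ge1/L_0$. For any $\tau\in(0,1)$, each agent can be shown a random rule within $L_0\tau$ of the nominal one, in such a way that the first bound of Theorem 2.1 holds with $L=\max\{L_0,N^2/\tau\}$. The coverage bounds then hold with an extra error $L_0\tau$.*

Taking $\tau=1/(L_0n)$ gives error $\mathrm{polylog}(L_0Nn/\delta)/\sqrt n$ for every population satisfying (1).

### 2.1 Construction of the rule

We represent a rule by its rewards $r=u\circ p$, which range over
$$K=\{r\in\mathbb R^N:\ 0\le r_1\le\dots\le r_N\le1\}.$$
Let $M_{vw}$ be the number of dyadic intervals of $[N]$, including singletons, that contain both $v$ and $w$. The matrix $M$ is positive definite. Let $\Pi$ be the projection onto $K$ in the norm $\|r\|^2=r^\top M^{-1}r$. Write $e_v$ for the standard basis vectors, and put $e_0=0$.

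Set $m=\lfloor n/J\rfloor$, $\lambda_j=2^{j-1}/\sqrt n$ and $a_1=0$. Stage $j=1,\dots,J$ starts from $r^1=a_j$ and repeats the following for $t=1,\dots,m$.

1. Publish $p=u^{-1}\circ r^t$ and observe a score $V$.
2. Draw a synthetic score $W\in\{0,\dots,N\}$ with $\mathbb P(W\ge v)=p(v)$ for $v\in[N]$.
3. Set
$$r^{t+1}=\Pi\Big(\big(1-\tfrac1t\big)r^t+\tfrac1t\big(a_j-\lambda_j^{-1}M(e_V-e_W)\big)\Big).$$

The stage ends with $z_j=r^{m+1}$ and $a_{j+1}=(a_j+z_j)/2$. The output is $\hat p=u^{-1}\circ z_J$.

Each step lowers the reward around the observed score and raises it around a score that the rule predicted, at every dyadic scale.

The procedure is efficient. The scores drawn so far generate a dyadic partition with $O(nd)$ cells. Averaging over these cells preserves $K$ and commutes with $M$, so it is a contraction in our norm. Hence $\Pi$ preserves the vectors that are constant on cells, and each step is a convex quadratic program in $O(nd)$ variables.

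### 2.2 Extensions

**Label-conditional coverage.** Csillag et al. emphasize agents who want a region $\Omega\subset\mathcal Y$ excluded from their set. Suppose outcomes are fixed, and that (1) holds with $V=\min_{y\in\Omega}s(X',y)$. Run the procedure on the agents with $Y\in\Omega$, and include $\Omega$ in the set exactly when $\hat p(V)>\alpha$. Theorem 2.1 gives coverage conditional on $Y\in\Omega$.

The p-values of the other labels do not affect payoffs. Once $\hat p$ is frozen, ordinary split conformal prediction calibrates them on fresh responses. Marginal coverage follows.

**Groups that agents can switch.** A deployed predictor sees only the group of the altered covariates. Let $G\in[l]$ be that group, for a partition of $\mathcal X$, and publish one rule $p_g$ per group. Agents now maximize $\mathbb E_\Delta u(p_G(V))-c(\Delta)$. Define $F_{p,g}(v)=\mathbb P_p(G=g,V\ge v)$, and fix budgets $\pi_g>0$ with $\sum_g\pi_g\le1$.

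**Theorem 2.3.** *Assume (2), with maxima also taken over groups. Let $\delta\le 1/2$ and $n\ge J:=1+\lceil\log_2(2Ll\sqrt n)\rceil$, and define $\varepsilon_n$ with this $J$. There is an $n$-round procedure such that, with probability at least $1-\delta$, the errors*
$$\epsilon_g=\max_v\big|\pi_g\hat p_g(v)-\min\{F_{\hat p,g}(v),\pi_g\}\big|$$
*satisfy $\sum_g\epsilon_g^2\le\varepsilon_n^2$. Consequently, for all $g$ and all $\alpha<1-\epsilon_g/\pi_g$,*
$$\mathbb P_{\hat p}\big(G=g,\ Y'\notin C_\alpha(X')\big)\le\alpha\pi_g+\epsilon_g .$$

If $\pi_g$ is the unaltered share of group $g$, this caps the errors made through that group, however many agents migrate into it. If nobody migrates, it is group-conditional coverage.

### 2.3 Additional guarantees

#### 2.3.1 Under misspecified behavior

The agents need only be close to rational.

**Proposition 2.4.** *Suppose that, for every published rule, the law of $V$ is within total variation $\eta$ of its law in one fixed population satisfying (1) and (2). Then Theorem 2.1 holds for the actual population with $\varepsilon_n+7dJ\eta$ in place of $\varepsilon_n$.*

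For example, a fraction $\eta$ of the agents may respond arbitrarily. The procedure does not need to know $\eta$.

#### 2.3.2 Tightness of the sets

Let $F^{\sup}$ be the tail of an agent's largest score over $\Delta\in\mathcal D$. With known families and unlimited data, worst-case calibration gives $C^{\sup}_\alpha(x)=\{y:F^{\sup}(s(x,y))>\alpha\}$. Since $F_p\le F^{\sup}$ for every $p$, we obtain the following.

**Corollary 2.5.** *On the event of Theorem 2.1, $C_\alpha(x)\subseteq C^{\sup}_{\alpha-\varepsilon_n}(x)$ for all $x$ and $\alpha$.*

#### 2.3.3 Under unknown utilities

We now drop (1) and (2). Each agent picks a score $v$ from a private nonempty subset of $[N]$. It has a private payoff $U(v,p)$, which is nonincreasing in the p-value and otherwise arbitrary. It breaks ties toward the smaller p-value.

Before moving, the agent is told an independent tie-breaker $\xi\sim\mathrm{Unif}(0,1)$. A rule is now a nonincreasing function on $(0,N)$, and the agent receives the p-value $p(v-\xi)$.

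**Theorem 2.6.** *For $\varepsilon,\delta\in(0,1/2]$ there is a procedure that uses*
$$O\big(\varepsilon^{-3}\log^4(N/\varepsilon)+\varepsilon^{-2}\log^3(N/\varepsilon)\log(1/\delta)\big)$$
*rounds and returns one rule $\hat p$ such that, with probability at least $1-\delta$,*
$$\sup_{\alpha\in[0,1]}\big|\mathbb P_{\hat p}\big(\hat p(V-\xi)\le\alpha\big)-\alpha\big|\le2\varepsilon .$$

The proof treats thresholds as prices of substitute goods (Kelso and Crawford, 1982). Each threshold is driven by a betting rule in the style of probabilistic bisection (Horstein, 1963) and defensive forecasting (Vovk et al., 2005). Rubinstein and Singla (2026) use related per-item learners to obtain cut-calibrated price distributions. Lemma A.8 is the step that turns such time averages into a single rule.

## 3 A Worked Example

Let $u(p)=1-p$ and $N\ge4$. Suppose every agent can reach any score $v$ at cost $c(v)=2(v-1)/(2N-3)$, so that $c(N-1)<1<c(N)$.

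*Repeated recalibration fails, even with unlimited data.* If everyone last scored $v$, the recalibrated p-value is $1$ up to $v$ and $0$ beyond it. For $v\le N-2$, everyone then moves to $v+1$ and is miscovered at every level. For $v=N-1$, everyone returns to $1$. Coverage is zero in $N-2$ of every $N-1$ deployments.

*Worst-case calibration is vacuous.* The score $N-1$ is a best response to some rule. Guarding against all responses therefore excludes no score below $N$.

*An informative rule exists.* The rule $p(v)=\max\{1-c(v),0\}$ makes all scores below $N$ equally attractive, and equals its own tail when ties are broken suitably. Proposition 2.2 finds an $\varepsilon$-self-consistent rule from $\varepsilon^{-2}\,\mathrm{polylog}(N/\varepsilon)$ agents, without knowing $c$.

## 4 Conclusion

For utility–cost agents with a known convex utility, conformal calibration keeps its classical rate up to logarithms, however strong the feedback and with no model of the alterations. Our guarantees concern the final rule, and do not cover the rounds spent learning it. We have not optimized the logarithms, and we do not know whether the exponent in Theorem 2.6 is optimal.

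## A Proofs

We use Brouwer's theorem and the Azuma–Hoeffding inequality. The latter says that if each of $m$ martingale differences lies conditionally in an interval of length $D$, then their sum exceeds $x>0$ with probability at most $\exp(-2x^2/(mD^2))$.

### A.1 Theorems 2.1 and 2.3, and Proposition 2.4

We prove the three results together. The ungrouped case is $l=1$ and $\pi_1=1$, and the well-specified case is $\eta=0$.

With groups, $K$ is the product of $l$ copies of the earlier set, $M$ is block diagonal, and $\lambda_j=2^{j-1}/\sqrt{ln}$. For $r\in K$ and $p=u^{-1}\circ r$, let $x(r)$ be the probability vector of $(G,V)$ in the rational population. Define
$$\sigma(r)_{g,v}=\pi_g\big(p_g(v)-p_g(v+1)\big),\qquad A(r)=x(r)-\sigma(r),$$
where $p_g(N+1)=0$. By (2), $A$ is continuous.

The synthetic score is drawn from the sub-probability vector $\sigma(r)$, and is $0$ with the remaining probability. Write $\zeta=e_{(G,V)}-e_W$ for the vector used in the update.

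**Lemma A.1 (monotonicity).** *For all $r,r'\in K$, $(A(r)-A(r'))^\top(r-r')\ge0$.*

*Proof.* Let $\mu,\mu'$ be the score laws chosen by one agent under $r,r'$. Adding its two optimality conditions cancels the costs and gives $(\mu-\mu')^\top(r-r')\ge0$. Averaging over agents,
$$(x(r)-x(r'))^\top(r-r')\ge0.\tag{3}$$

For $\sigma$, fix a group and omit its index. Put $D_v=p(v)-p'(v)$, so that $D_{N+1}=0$. Then $r_v-r'_v=-\kappa_vD_v$, where
$$\kappa_v=-\int_0^1u'\big(\theta p(v)+(1-\theta)p'(v)\big)\,d\theta\ \ge0 .$$
Both rules are nonincreasing and $u$ is convex, so $\kappa_v$ is nondecreasing in $v$. Set $\kappa_0=0$. The contribution of this group to $-(\sigma(r)-\sigma(r'))^\top(r-r')$ is $\pi$ times
$$\sum_{v=1}^N\kappa_vD_v(D_v-D_{v+1})\ \ge\ \frac12\sum_{v=1}^N\kappa_v(D_v^2-D_{v+1}^2)=\frac12\sum_{v=1}^N(\kappa_v-\kappa_{v-1})D_v^2\ \ge0.\qquad\square$$

From here on, we use only (2) and (3) about the rational population.

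**The geometry.** The dual norm is $\|z\|_*^2=z^\top Mz=\sum_I(\sum_{v\in I}z_v)^2$, where $I$ ranges over the dyadic intervals of all groups. Each point lies in $d$ such intervals. Therefore
$$\|z\|_*\le\sqrt d\,\|z\|_1,\qquad \|r\|_\infty\le\sqrt d\,\|r\|,\qquad \|\zeta\|_*\le\sqrt{2d},\qquad \|A(r)\|_*\le\sqrt{2d}.\tag{4}$$

Within one group, let $k_v$ be the indicator of $\{v,\dots,N\}$, with $k_{N+1}=0$. A suffix is a disjoint union of at most $d$ dyadic intervals. Cauchy–Schwarz gives $|z^\top k_v|\le\sqrt d\|z\|_*$, so $\|k_v\|\le\sqrt d$. Each factor of $K$ is the simplex with vertices $k_1,\dots,k_{N+1}$. Hence $\|r\|\le\sqrt{ld}$ on $K$.

Say that $r\in K$ is *balanced by* $f$ if
$$(A(r)+M^{-1}f)^\top(r'-r)\ge0\quad\text{for all }r'\in K.\tag{5}$$

**Lemma A.2 (balance gives calibration).** *If $r=u\circ p$ is balanced by $f$, then for every group $g$,*
$$\max_v\big|\pi_gp_g(v)-\min\{F_{p,g}(v),\pi_g\}\big|\le2\sqrt d\,\|f_g\|.$$

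*Proof.* Condition (5) holds in each group separately. Omit the group index, and set $p(0)=1$, $F(N+1)=0$ and $\beta=\sqrt d\|f\|$. Define
$$E(v)=A(r)^\top k_v=F(v)-\pi p(v),\qquad B(v)=f^\top M^{-1}k_v .$$
Then $|B(v)|\le\beta$, and $E(N+1)=B(N+1)=0$.

Call $v\in[N+1]$ a *drop* if $p(v)<p(v-1)$. The drops index exactly the vertices with positive weight in $r$. By (5), $E+B$ attains its minimum $\mu$ over $[N+1]$ at every drop.

Evaluating at $N+1$ shows $\mu\le0$. At the last drop $p=0$, so $E\ge0$ there and $\mu\ge-\beta$. Thus $E\ge-2\beta$ everywhere, and $E\le\beta$ at every drop.

The first inequality gives $\pi p\le\min\{F,\pi\}+2\beta$. For the other direction, let $w$ be the last drop with $w\le v$. Then
$$F(v)\le F(w)\le\pi p(w)+\beta=\pi p(v)+\beta .$$
If there is no such $w$, then $p(v)=1$ and $\min\{F(v),\pi\}\le\pi p(v)$. $\square$

By Brouwer's theorem, the map $r\mapsto\Pi(a_j-\lambda_j^{-1}MA(r))$ has a fixed point $r_j^*$. Equivalently, $r_j^*$ is balanced by
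$$f_j=\lambda_j(r_j^*-a_j).$$
Lemma A.1 makes this point unique, so it is determined before stage $j$ starts. Put
$$\gamma=6\sqrt{d\log(J/\delta)/m}+2\sqrt d\,\eta .$$

**Lemma A.3 (one stage).** *Conditionally on the earlier stages, $\lambda_j\|z_j-r_j^*\|\le\gamma$ with probability at least $1-\delta/J$.*

*Proof.* Omit the index $j$. By (5), for every $t\ge1$,
$$r^*=\Pi\Big(\big(1-\tfrac1t\big)r^*+\tfrac1t\big(a-\lambda^{-1}MA(r^*)\big)\Big).$$
Set $w_t=\lambda(t-1)(r^t-r^*)$. Since $\Pi$ is nonexpansive,
$$\|w_{t+1}\|\le\|w_t-M(\zeta_t-A(r^*))\| .$$

Let $\bar\zeta_t$ be the conditional mean of $\zeta_t$. By (4), $\|\bar\zeta_t-A(r^t)\|_*\le2\sqrt d\,\eta$. Put $Z_t=w_t^\top(\bar\zeta_t-\zeta_t)$. Squaring, and applying Lemma A.1 and (4), gives
$$\|w_{t+1}\|^2\le\|w_t\|^2+2Z_t+4\sqrt d\,\eta\|w_t\|+8d .$$
Let $\Phi_t=(\|w_t\|^2+4dm)^{1/2}$, so that $\Phi_1=2\sqrt{dm}$. Concavity of the square root yields
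$$\Phi_{t+1}\le\Phi_t+Z_t/\Phi_t+2\sqrt d\,\eta+2\sqrt{d/m}.$$

The variables $Z_t/\Phi_t$ are martingale differences, each in an interval of length $2\sqrt{2d}$. With probability at least $1-\delta/J$, their sum is at most $2\sqrt{dm\log(J/\delta)}$. On that event,
$$\lambda m\|z-r^*\|\le\Phi_{m+1}\le\sqrt{dm}\,\big(4+2\sqrt{\log(J/\delta)}\big)+2\sqrt d\,\eta m .$$
The claim follows because $J\ge2$ and $\delta\le1/2$ give $\log(J/\delta)\ge1$. $\square$

The bound $\gamma$ does not depend on $\lambda_j$. So each stage doubles our precision, and the next lemma shows that the price is only additive.

**Lemma A.4 (changing the anchor).** $\|f_{j+1}-f_j\|\le\lambda_j\|z_j-r_j^*\|$.

*Proof.* Write $\langle\cdot,\cdot\rangle$ for the inner product of $\|\cdot\|$. Put $D=r^*_{j+1}-r^*_j$ and $h=f_{j+1}-f_j$. Adding (5) for the two points and using Lemma A.1 gives $\langle h,D\rangle\le0$.

Since $\lambda_{j+1}=2\lambda_j$ and $a_{j+1}=(a_j+z_j)/2$,
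$$h=2\lambda_jD+\lambda_j(r_j^*-z_j).$$
Hence $\|h\|^2\le\lambda_j\langle h,r_j^*-z_j\rangle$, and Cauchy–Schwarz finishes the proof. $\square$

**Completing the proof.** With probability at least $1-\delta$, the bound of Lemma A.3 holds in every stage. We have $\|f_1\|\le\lambda_1\sqrt{ld}=\sqrt{d/n}\le\gamma$, so Lemma A.4 gives $\|f_J\|\le J\gamma$. By Lemma A.2, the vector of group errors at $r_J^*$ has Euclidean norm at most $2\sqrt d\,J\gamma$.

The choice of $J$ ensures $\lambda_J\ge2L\sqrt l$. Therefore
$$\|z_J-r_J^*\|_\infty\le\frac{\sqrt d\,\gamma}{2L\sqrt l}.$$
By (2), replacing $r_J^*$ with $z_J$ changes each group error by at most $\sqrt d\,\gamma/\sqrt l$. Using $m\ge n/(2J)$,
$$\Big(\sum_g\epsilon_g^2\Big)^{1/2}\le(2J+1)\sqrt d\,\gamma\le\varepsilon_n+6dJ\eta .$$
In Proposition 2.4, the actual tail differs from the rational one by at most a further $\eta$.

For coverage, let $v_\alpha\in[N+1]$ be the least $v$ with $\hat p(v)\le\alpha$. The miscoverage is $F_{\hat p}(v_\alpha)\le\alpha+\varepsilon_n$. If $v_\alpha=1$, it equals $1$. Otherwise it equals $F_{\hat p}(v_\alpha-1)-\mathbb P_{\hat p}(V=v_\alpha-1)$, and $F_{\hat p}(v_\alpha-1)>\alpha-\varepsilon_n$.

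With groups, the same choice gives $\min\{F_{\hat p,g}(v_\alpha),\pi_g\}\le\alpha\pi_g+\epsilon_g<\pi_g$. So the minimum is attained by its first argument. $\square$

### A.2 Proposition 2.2

When the nominal rewards are $r$, show the agent $(1-\tau)r+\tau Z$, where $Z$ is a fresh uniform point of $K$. Rewards move by at most $\tau$, so p-values move by at most $L_0\tau$. Inequality (3) holds for each value of $Z$, and hence for the averaged response.

It remains to check (2) for the averaged tails. Let $q,q'$ be the barycentric coordinates of $r,r'$ in the simplex $K$. These are the increments of the rewards, so $\|q-q'\|_1\le2N\|r-r'\|_\infty$.

The displayed rewards are uniform on two translates of $\tau K$. Their intersection consists of the points whose coordinates are at least $(1-\tau)\max\{q,q'\}$. It is a copy of $K$ scaled by $(\tau-(1-\tau)\|q-q'\|_1/2)_+$. The total variation distance between the two displays is therefore at most
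$$1-\Big(1-\frac{\|q-q'\|_1}{2\tau}\Big)_+^N\ \le\ \frac{N^2}{\tau}\|r-r'\|_\infty .$$
This gives (2), so Section A.1 applies. Finally, the event that the displayed p-value is at most $\alpha$ lies between the events $\{\hat p(V)\le\alpha\mp L_0\tau\}$. $\square$

### A.3 Theorem 2.6

Let $k=\lceil1/\varepsilon\rceil$. For $t\in[0,N]^k$, with $t_0=0$, the *level* of $z\in(0,N)$ is $\max\{j:z\ge t_j\}$. Level $j$ receives the p-value $1-j/(k+1)$. This defines a nonincreasing rule for every $t$.

Let $a(t)$ be the level that the agent obtains. It suffices to find $t$ for which $a(t)$ is within total variation $\varepsilon$ of uniform on $\{0,\dots,k\}$. That distance is at most $\|Q(t)\|_1$, where
$$Q_j(t)=\mathbb P(a(t)=j)-\tfrac1{k+1},\qquad j\in[k].$$

The level depends on $t$ and $\xi$ only through the integers $\lceil t_j+\xi\rceil$. Thus
$$\mathbb P(a(t)\ne a(t'))\le\|t-t'\|_1.\tag{6}$$
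Moreover,
$$a(t)=j\ne i=a(t')\quad\Longrightarrow\quad t'_j>t_j\ \text{ or }\ t'_i<t_i.\tag{7}$$
To see (7), suppose both inequalities fail. The score used under $t$ then earns level at least $j$ under $t'$, and the score used under $t'$ earns level at least $i$ under $t$. Each optimal pair (payoff, level) is lexicographically at least the other, which forces $i=j$.

**Lemma A.5 (comparison).** *Let $\rho\ge0$. Suppose $\psi\in[0,1]^k$ has $\psi_j=1$ whenever $t_j<w_j-\rho$, and $\psi_j=0$ whenever $t_j>w_j+\rho$. Then $\psi^\top(Q(t)-Q(w))\ge-k\rho$.*

*Proof.* Form $t'$ by replacing $t_j$ with $w_j$ wherever $|t_j-w_j|\le\rho$, and set $\psi_0=0$. If $a(w)=j\ne i=a(t')$, then (7) gives $\psi_j=0$ or $\psi_i=1$. So $\psi_{a(t')}\ge\psi_{a(w)}$ always. Take expectations and apply (6). $\square$

For a box $B=\prod_j[t_j^-,t_j^+]$, put $\mathrm{res}(B)=\min_B\|Q\|_1$. By Brouwer's theorem, some $w\in B$ is the Euclidean projection of $w+Q(w)$ onto $B$. This point satisfies
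$$Q_j(w)>0\Rightarrow w_j=t_j^+,\qquad Q_j(w)<0\Rightarrow w_j=t_j^-.\tag{8}$$

**Lemma A.6 (initial box).** $\mathrm{res}([0,N]^k)=0$.

*Proof.* Take $w$ as in (8). If $w_j=N$, nobody obtains level $j$, so $Q_j(w)<0$, contradicting (8). Hence $Q(w)\le0$. If some $w_j=0$, nobody obtains level $0$, so $\sum_jQ_j(w)>0$, again a contradiction. Thus $w$ is interior and $Q(w)=0$. $\square$

**One stage.** Set
$$R=\lceil\log_2(4kN/\varepsilon)\rceil,\qquad h=\frac{\varepsilon}{40kR},\qquad H=2(N/h+2),$$
$$\Lambda=k\log H+\log(R/\delta),\qquad m=\lceil1152R^2\Lambda/\varepsilon^2\rceil,\qquad\theta=\sqrt{\Lambda/(2m)}\le\tfrac12 .$$

Cover each side of the current box $B$ by a grid of at most $H/2$ points, which contains both endpoints and has gaps at most $h$. Each grid point $v$ gives two *tests*,
$$\phi_v^+(z)=\mathrm{clip}\big((v-z)/h\big),\qquad\phi_v^-(z)=-\mathrm{clip}\big((z-v)/h\big),$$
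where clip truncates to $[0,1]$. Every test starts with weight $1$.

In round $i=1,\dots,m$, choose $t^i_j$ to be a zero of the weighted sum of the tests of side $j$. A zero exists because this sum is continuous, nonnegative at $t_j^-$ and nonpositive at $t_j^+$. Publish $t^i$ and observe
$$\hat Q_{ij}=\mathbf 1[a(t^i)=j]-\tfrac1{k+1}.$$
Then multiply the weight of each test $\phi$ of side $j$ by $1+\theta\phi(t^i_j)\hat Q_{ij}$.

**Lemma A.7 (tests).** *With probability at least $1-\delta/R$, every choice of one test $\phi_j$ per side satisfies*
$$\frac1m\sum_{i,j}\phi_j(t^i_j)Q_j(t^i)\le\omega:=\frac{\varepsilon}{8R}.$$

*Proof.* By the choice of $t^i_j$, the total weight of each side never changes. So every weight stays at most $H$. Using $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$, and $\sum_j\hat Q_{ij}^2\le2$, we get
$$\sum_{i,j}\phi_j(t^i_j)\hat Q_{ij}\le\frac{k\log H}{\theta}+2\theta m\le2\sqrt{2\Lambda m}.$$
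In each round, the inner sum lies conditionally in an interval of length $2$. Replacing $\hat Q_{ij}$ by $Q_j(t^i)$ therefore adds at most $\sqrt{2\Lambda m}$, except with probability $e^{-\Lambda}$. Take a union bound over the at most $H^k$ choices, and note that $3\sqrt{2\Lambda/m}\le\omega$. $\square$

Let $\mu_j$ be a median of $t^1_j,\dots,t^m_j$. Define $B^-=\prod_j[t_j^-,\mu_j]$ and $B^+=\prod_j[\mu_j,t_j^+]$.

**Lemma A.8 (both boxes remain good).** *On the event of Lemma A.7, $\mathrm{res}(B^\pm)\le\mathrm{res}(B)+4\omega+10kh$.*

*Proof.* Negating both $t$ and $Q$ preserves Lemma A.5 and exchanges the two kinds of test. So it suffices to treat $B^-$. Take $w\in B^-$ satisfying (8) for that box, and let
$$S=\{j:\ Q_j(w)>0,\ \mu_j\le t_j^+-h\}.$$

If $Q_j(w)<0$, let $v_j=t_j^-=w_j$. Otherwise let $v_j$ be the least grid point that is at least $\min\{w_j+h,t_j^+\}$. In both cases $w_j\le v_j\le w_j+2h$. Lemma A.5 therefore applies to $t^i$, $w$ and $\psi_{ij}=\phi^+_{v_j}(t^i_j)$, with $\rho=2h$. Averaging over $i$ gives
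$$\sum_j\bar\psi_jQ_j(w)\le\omega+2kh,\qquad\text{where }\bar\psi_j=\frac1m\sum_i\psi_{ij}.$$
If $Q_j(w)<0$, then $\bar\psi_j=0$. If $j\in S$, then $v_j\ge\mu_j+h$, so $\bar\psi_j\ge1/2$. Therefore
$$\sum_{j\in S}Q_j(w)\le2\omega+4kh.\tag{9}$$

Now let $z\in B$ attain $\mathrm{res}(B)$. For $j\notin S$ with $Q_j(w)\ne0$, set $\chi_j=\mathrm{sign}\,Q_j(w)$. For the other $j$, set $\chi_j=1$ if $z_j\le w_j$, and $\chi_j=-1$ otherwise.

By (8) and the definition of $S$, we have $\chi_j=1$ whenever $z_j<w_j-h$, and $\chi_j=-1$ whenever $z_j>w_j+h$. Apply Lemma A.5 to $(z,w)$ with $\psi=(1+\chi)/2$, and to $(w,z)$ with $\psi=(1-\chi)/2$. Adding the results gives $\chi^\top(Q(z)-Q(w))\ge-2kh$. Hence
$$\|Q(w)\|_1-2\sum_{j\in S}Q_j(w)\le\chi^\top Q(w)\le\mathrm{res}(B)+2kh .$$
Combining this with (9) proves the lemma. $\square$

**Completing the proof.** Start from $[0,N]^k$ and run $R$ stages. After each stage, keep whichever of $B^-$ and $B^+$ has the smaller sum of side lengths. This sum at least halves each time, so it ends at most $\varepsilon/4$.

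With probability at least $1-\delta$, Lemmas A.6–A.8 show that the final box has
$$\mathrm{res}(B)\le R(4\omega+10kh)=3\varepsilon/4 .$$
By (6), every $t$ in this box makes $a(t)$ uniform to within total variation $\varepsilon$. Output any such $t$. The number of rounds is $Rm$, which has the stated order because $\log H=O(R)$ and $R=O(\log(N/\varepsilon))$. $\square$
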